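\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Signature features of the visibility transformation by direct integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Ni, Lyons and Hudson showed that, after the visibility transformation, the signature of a path contains both the original signature and all the monomials of an endpoint. We prove this theorem in a few lines, for every continuous path of finite length, from the definition of an iterated integral alone. The proof uses neither Chen's identity nor the tensor algebra. One calculation gives all four identities of the theorem, and corrects a sign in one of them.
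\end{abstract}

\section{Introduction}\label{sec:intro}

The signature turns a data stream into a list of iterated integrals that can serve as features for learning. These integrals are unchanged when the stream is translated, which is a drawback whenever the location of the data matters. The invisibility-reset transformation of Yang et al.\ \cite{yang} remedies this by adding one coordinate and two observations to the stream. It is now a standard preprocessing step \cite{morrill,lyonsmcleod}, used for instance in anomaly detection \cite{shao}.

Wu, Ni, Lyons and Hudson \cite{wu} formulated the construction in continuous time under the name \emph{visibility transformation}, with one version for the initial position and one for the tail position. Their main theorem \cite[Theorem 5]{wu} identifies the terms of the new signature that hold the original signature and those that hold the position. Their proof applies Chen's identity \cite{chen} to write each term as a sum over the splittings of its multi-index \cite[Theorem 4]{wu}. The summands are then evaluated by two inductions, which are left to the reader. The shortest alternative known to us is the standard calculation of signatures by Chen's identity and tensor exponentials \cite{primer,reizenstein}. It too produces a sum over splittings, in which all terms but one must be discarded (see Remark \ref{rmk:compare}).

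In this paper we show that the sum need never be formed. The added coordinate moves only while the other coordinates are at rest. Hence an integration against it stores the value computed so far, and the later integrations start afresh from that value. Performing the integrations in their given order therefore proves the theorem, for both versions of the transformation at once (see Theorem \ref{thm:main} and Corollary \ref{cor:four}).

Section \ref{sec:pre} fixes the notation for signatures. Section \ref{sec:visibility} states the results, first for continuous paths and then for streamed data. Section \ref{sec:app} applies the argument to paths with several strokes, and Section \ref{sec:con} concludes. The proofs are collected in the Appendix and rely on no cited result.

\section{Preliminaries in signatures}\label{sec:pre}

Throughout, a \emph{path} is a continuous map $Z:[a,b]\to\mathbb{R}^n$ of finite length, with coordinates $Z^j$ for $j\in[n]:=\{1,\ldots,n\}$. Integrals are Riemann--Stieltjes integrals. A \emph{multi-index over $[n]$} is a finite, possibly empty, sequence $J=(j_1,\ldots,j_k)$ of elements of $[n]$. Its length is $|J|=k$, and $(A|B)$ stands for $A$ followed by $B$.

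\begin{definition}\label{def:signature}
For $a\le s\le t\le b$, the \emph{iterated integrals} of $Z$ are given by
\begin{equation}\label{eqn:def}
S(Z)^{\emptyset}_{s,t}:=1,\qquad
S(Z)^{(J|j)}_{s,t}:=\int_s^t S(Z)^J_{s,u}\,\mathrm{d}Z^j_u .
\end{equation}
The numbers $S(Z)^J:=S(Z)^J_{a,b}$ form the \emph{signature} of $Z$.
\end{definition}

Suppose that $Z$ moves with constant velocity $x$ on $[s,s+1]$. Then $\mathrm{d}Z^j_u=x^j\,\mathrm{d}u$ on this interval. Since integrating the constant $1$ from $s$ a total of $k$ times gives $(t-s)^k/k!$, we have
\begin{equation}\label{eqn:segment}
S(Z)^J_{s,s+1}=m_J(x),\qquad\text{where}\quad m_J(x):=\frac{x^{j_1}\cdots x^{j_k}}{k!}\quad\text{and}\quad m_\emptyset(x):=1 .
\end{equation}

\section{The visibility transformation}\label{sec:visibility}

Section \ref{sec:continuous} recalls the transformation and states the main result. Section \ref{sec:discrete} specialises it to discrete data.

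\subsection{Continuous paths of finite length}\label{sec:continuous}

Each version of the transformation consists of three pieces. We give each piece one unit of time. This differs from \cite{wu} by a piecewise linear change of time, which does not affect the signature.

\begin{definition}[\cite{wu}]\label{def:vt}
The \emph{$\mathbf{I}$-visibility} and \emph{$\mathbf{T}$-visibility transformations} of a path $X:[0,1]\to\mathbb{R}^d$ are the paths in $\mathbb{R}^{d+1}$ given by
\[
\gamma_{\mathbf I}(X)_t:=
\begin{cases}
[\,tX_0,\ 0\,], & t\in[0,1],\\
[\,X_0,\ t-1\,], & t\in[1,2],\\
[\,X_{t-2},\ 1\,], & t\in[2,3],
\end{cases}
\qquad
\gamma_{\mathbf T}(X)_t:=
\begin{cases}
[\,X_t,\ 1\,], & t\in[0,1],\\
[\,X_1,\ 2-t\,], & t\in[1,2],\\
[\,(3-t)X_1,\ 0\,], & t\in[2,3].
\end{cases}
\]
\end{definition}

In both cases the last coordinate moves only during $[1,2]$, and the other coordinates are then at rest. As a result, an index $d+1$ separates a multi-index into a part that sees only the first piece and a part that sees only the third.

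\begin{theorem}\label{thm:main}
Let $X:[0,1]\to\mathbb{R}^d$ be continuous and of finite length, and let $A$ and $B$ be multi-indices over $[d]$. Then
\begin{align}
S(\gamma_{\mathbf I}(X))^{(A|d+1|B)}&=m_A(X_0)\,S(X)^B,\label{eqn:mainI}\\
S(\gamma_{\mathbf T}(X))^{(A|d+1|B)}&=-S(X)^A\,m_B(-X_1).\label{eqn:mainT}
\end{align}
\end{theorem}

Taking $A$ or $B$ to be empty gives the main theorem of \cite{wu}. We state it for the scalar coefficients, whereas \cite{wu} attaches to each coefficient its basis monomial.

\begin{corollary}[{\cite[Theorem 5]{wu}}, with one sign corrected]\label{cor:four}
Let $X$ be as above and let $J=(j_1,\ldots,j_k)$ be a multi-index over $[d]$. Put $J^-:=(d+1|J)$ and $J^+:=(J|d+1)$. Then
\begin{align*}
S(\gamma_{\mathbf I}(X))^{J^-}&=S(X)^J, &
S(\gamma_{\mathbf I}(X))^{J^+}&=\frac{1}{k!}\,X_0^{j_1}\cdots X_0^{j_k},\\
S(\gamma_{\mathbf T}(X))^{J^+}&=-S(X)^J, &
S(\gamma_{\mathbf T}(X))^{J^-}&=\frac{(-1)^{k+1}}{k!}\,X_1^{j_1}\cdots X_1^{j_k}.
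\end{align*}
\end{corollary}

Thus level $k+1$ of the new signature holds level $k$ of the old one, together with all monomials of degree $k$ in the chosen endpoint.

\begin{rmk}\label{rmk:sign}
The third identity is printed in \cite{wu} without the minus sign. The sign is needed because the last coordinate falls from $1$ to $0$. For example, if $d=1$, $X_t=t$ and $J=(1)$, then $S(X)^J=1$, while
\[
S(\gamma_{\mathbf T}(X))^{J^+}=\int_1^2 1\,\mathrm{d}(2-t)=-1 .
\]
Also, \cite[Definition 3]{wu} reverses the return leg of $\gamma_{\mathbf T}(X)$ twice, once in its formula and once by an arrow. We reverse it once. This makes the pieces join up and agrees with the discrete version in \cite[Definition 4]{wu}.
\end{rmk}

\begin{rmk}\label{rmk:compare}
The standard calculation mentioned in the Introduction gives
\[
S(\gamma_{\mathbf I}(X))=\exp(X_0)\otimes\exp(e_{d+1})\otimes S(X)
\]
in the tensor algebra, where $e_{d+1}$ is the last basis vector, and there is a similar formula for $\gamma_{\mathbf T}$. Theorem \ref{thm:main} can be extracted from these, so our contribution is the proof and not the formulas. Written out in full, that route has three stages. One proves Chen's identity, one proves \eqref{eqn:segment}, and one checks that only one of the $\binom{\ell+2}{2}$ splittings of a multi-index of length $\ell$ into three parts can contribute. Our proof keeps \eqref{eqn:segment} and removes the first stage entirely. In place of the third, it notes on which intervals each integral in \eqref{eqn:def} vanishes.
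\end{rmk}

For completeness we include the decomposition \cite[Theorem 4]{wu}, although it is no longer needed for Corollary \ref{cor:four}. Let $f_{\mathbf I}$ be the restriction of $\gamma_{\mathbf I}(X)$ to $[0,2]$, and let $f_{\mathbf T}$ be the restriction of $\gamma_{\mathbf T}(X)$ to $[1,3]$.

\begin{theorem}[{\cite[Theorem 4]{wu}}]\label{thm:decomposition}
Let $X$ be as above and let $J$ be a multi-index over $[d+1]$. Then
\[
S(\gamma_{\mathbf I}(X))^J=\sum_{\substack{(J_1|J_2)=J\\ d+1\notin J_2}}S(f_{\mathbf I})^{J_1}S(X)^{J_2},
\qquad
S(\gamma_{\mathbf T}(X))^J=\sum_{\substack{(J_1|J_2)=J\\ d+1\notin J_1}}S(X)^{J_1}S(f_{\mathbf T})^{J_2}.
\]
\end{theorem}

This statement is a special case of Chen's identity. The short proof in the Appendix is the classical one, and we claim no novelty for it.

\subsection{Paths from streamed data}\label{sec:discrete}

Let $X$ be the piecewise linear interpolation of observations $\mathbf{x}_1,\ldots,\mathbf{x}_n\in\mathbb{R}^d$. Then $\gamma_{\mathbf I}(X)$ and $\gamma_{\mathbf T}(X)$ are the piecewise linear interpolations of the streams
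\[
\big(\mathbf{0},[\mathbf{x}_1,0],[\mathbf{x}_1,1],\ldots,[\mathbf{x}_n,1]\big)
\quad\text{and}\quad
\big([\mathbf{x}_1,1],\ldots,[\mathbf{x}_n,1],[\mathbf{x}_n,0],\mathbf{0}\big).
\]
These are the discrete transformations of \cite{wu}, the second being the one from \cite{yang}. Theorem \ref{thm:main} therefore applies to them with $X_0=\mathbf{x}_1$ and $X_1=\mathbf{x}_n$.

As an illustration, consider the two observations $[2,3]$ and $[3,7]$, whose increment is $[1,4]$. After the $\mathbf{I}$-visibility transformation, the term with multi-index $(3,2)$ is the increment $4$. The term $(1,2,3)$ is the position monomial $2\cdot 3/2!=3$, and the mixed term $(1,3,2)$ is $2\cdot 4=8$.

\section{Application to paths with several strokes}\label{sec:app}

In handwriting the pen may be raised and lowered many times. Likewise, the augmentation described by Lyons and McLeod \cite[Section 2.2]{lyonsmcleod} switches the added coordinate at both ends of the stream. As long as every switch takes place at rest, the same argument gives one product for each switch.

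\begin{theorem}\label{thm:strokes}
Let $Z:[a,b]\to\mathbb{R}^{d+1}$ be a path and let $a\le p_1<q_1\le\cdots\le p_n<q_n\le b$. Suppose that $Z^1,\ldots,Z^d$ are constant on each $[p_r,q_r]$, and that $Z^{d+1}$ is constant on each of the complementary intervals. Then, for all multi-indices $A$ and $B$ over $[d]$,
\[
S(Z)^{(A|d+1|B)}=\sum_{r=1}^n\big(Z^{d+1}_{q_r}-Z^{d+1}_{p_r}\big)\,S(Z)^A_{a,p_r}\,S(Z)^B_{q_r,b}.
\]
\end{theorem}

\section{Conclusion}\label{sec:con}

The visibility transformation keeps position and shape apart because its added coordinate moves only when the data do not. Once this is noticed, the theorem of Wu, Ni, Lyons and Hudson follows by evaluating the defining integrals from the inside out, with no algebraic property of the signature.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:four}]
Let $Z$ be either $\gamma_{\mathbf I}(X)$ or $\gamma_{\mathbf T}(X)$, and put $\varepsilon:=Z^{d+1}_2-Z^{d+1}_1$. We perform the integrations \eqref{eqn:def} for the multi-index $(A|d+1|B)$ in order, with lower limit $0$.
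\begin{enumerate}
\item The coordinates $Z^1,\ldots,Z^d$ are constant on $[1,2]$. So the integrations in $A$ give a function equal to the constant $c:=S(Z)^A_{0,1}$ on $[1,2]$.
\item The coordinate $Z^{d+1}$ is constant on $[0,1]$ and on $[2,3]$. So integrating against it gives a function equal to $0$ on $[0,1]$ and to $\varepsilon c$ on $[2,3]$.
\item Each integration in $B$ collects nothing on $[0,1]$, where the function is zero and hence stays zero, and nothing on $[1,2]$, where the integrator is constant. So these integrations may all be started at time $2$, from the constant $\varepsilon c$ in place of $1$.
\end{enumerate}
Therefore
\[
S(Z)^{(A|d+1|B)}_{0,3}=\varepsilon\,S(Z)^A_{0,1}\,S(Z)^B_{2,3}.
\]
By Definition \ref{def:vt} and \eqref{eqn:segment}, the three factors are $1$, $m_A(X_0)$ and $S(X)^B$ for $\gamma_{\mathbf I}(X)$. They are $-1$, $S(X)^A$ and $m_B(-X_1)$ for $\gamma_{\mathbf T}(X)$. This proves \eqref{eqn:mainI} and \eqref{eqn:mainT}. The corollary consists of the cases $(A,B)=(\emptyset,J)$ and $(A,B)=(J,\emptyset)$.
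\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decomposition}]
For a path $Z$ on $[0,3]$ and $0\le s\le t\le 3$, we have Chen's identity
\[
S(Z)^J_{0,t}=\sum_{(J_1|J_2)=J}S(Z)^{J_1}_{0,s}\,S(Z)^{J_2}_{s,t}.
\]
Indeed, it holds for empty $J$, and it passes from $J$ to $(J|j)$ on integrating against $Z^j$ over $[s,t]$ and adding $S(Z)^{(J|j)}_{0,s}$ to both sides. Now take $t=3$, with $s=2$ for $\gamma_{\mathbf I}(X)$ and $s=1$ for $\gamma_{\mathbf T}(X)$. On the piece that follows $X$ the last coordinate is constant. So an iterated integral over this piece vanishes if its multi-index contains $d+1$, and equals that of $X$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strokes}]
Let $v^r$ be the continuous function that agrees with $Z^{d+1}$ on $[p_r,q_r]$ and is constant on $[a,p_r]$ and on $[q_r,b]$. Then $\mathrm{d}Z^{d+1}=\sum_r\mathrm{d}v^r$. The index $d+1$ occurs exactly once in $(A|d+1|B)$, so the corresponding term is linear in the last coordinate. It is thus the sum over $r$ of the same term for the paths $[Z^1,\ldots,Z^d,v^r]$. To each of these, Steps 1--3 above apply with the times $0,1,2,3$ replaced by $a,p_r,q_r,b$, and they give the $r$th summand.
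\end{proof}

\end{document}
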